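# A Mildly Inertial Subgradient Extragradient Method for Uniformly Lipschitzian Mappings That Are Asymptotically Nonexpansive along a Non-Rigid Set of Exponents

Claude

*Autonomous unpublished manuscript*

**Abstract:** In a real Hilbert space, we seek a common solution of a variational inequality problem (VIP) and a common fixed-point problem (CFPP), assuming that one exists. The operator of the VIP is Lipschitzian, pseudomonotone and sequentially weakly continuous. The CFPP involves finitely many nonexpansive mappings and a mapping $T$ whose $m$th power is $(1+\theta_m)$-Lipschitzian, where $\{\theta_m\}$ is a known bounded sequence. Ceng, Qin, Shehu and Yao treated the case $\theta_m\to0$ under hypotheses on the generated iterates. We add to their algorithm a rule that selects the power of $T$. Under conditions on the parameters, and none on the iterates, the method converges in norm to the solution of a hierarchical variational inequality (HVI) whenever $\theta_m\to0$ along one non-rigid set of exponents, such as $\{2^k+1\}$. This condition on the set is exact: for every rigid set, such as the Fibonacci numbers, the HVI can be unsolvable. If $\theta_m$ decreases to zero, a suitable choice of parameters gives, within $K$ evaluations of $T$, an iterate with residual of order $\min_{m\ge1}(\theta_m+m/K)^{1/2}$. In infinite dimensions no deterministic or randomized method has a better worst-case order.

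**Keywords:** inertial subgradient extragradient method; pseudomonotone variational inequality; asymptotically nonexpansive mapping; rigidity sequence; oracle complexity

---

## 1. Introduction

Let $H$ be a real Hilbert space, let $P_C$ be the metric projection onto a nonempty closed convex set $C\subset H$, and let $A:H\to H$. The VIP asks for $u^*\in C$ with
$$\langle Au^*,v-u^*\rangle\ge0\quad\forall v\in C,$$
and $\mathrm{VI}(C,A)$ denotes its solution set. For a bounded sequence $\theta=\{\theta_m\}_{m\ge1}\subset[0,\infty)$, let $\mathcal T(\theta)$ be the class of mappings $T:H\to H$ such that
$$\|T^mu-T^mv\|\le(1+\theta_m)\|u-v\|\quad\forall u,v\in H,\ m\ge1 .$$
When $\theta_m\to0$, these are the asymptotically nonexpansive mappings of Goebel and Kirk [2]. Given also nonexpansive mappings $T_1,\dots,T_N$, put
$$\Omega=\mathrm{Fix}(T)\cap\bigcap_{i=1}^N\mathrm{Fix}(T_i)\cap\mathrm{VI}(C,A).$$
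For a contraction $f$ and a strongly monotone operator $F$, the HVI asks for $x^*\in\Omega$ with
$$\langle(\rho F-\nu f)x^*,\omega-x^*\rangle\ge0\quad\forall\omega\in\Omega.\tag{1}$$

In 2019, Ceng et al. [1] combined the extragradient, subgradient, inertial and steepest-descent techniques of [3–6] in the scheme
$$\begin{cases}u_n=x_n+\sigma_n(x_n-x_{n-1}),\qquad y_n=P_C(u_n-\ell_nAu_n),\\ z_n=\beta_nx_n+(1-\beta_n)T_{N,n}\cdots T_{1,n}P_{C_n}(u_n-\ell_nAy_n),\\ x_{n+1}=\alpha_n\nu f(x_n)+\gamma_nx_n+((1-\gamma_n)I-\alpha_n\rho F)T^nz_n.\end{cases}\tag{2}$$
Here $C_n$ is a half-space and $T_{i,n}=(1-\delta_{i,n})I+\delta_{i,n}T_i$. Their main theorem assumes that

(i) $\theta_n\to0$, and moreover $\theta_n/\alpha_n\to0$;

(ii) $T^nx_n-T^{n+1}x_n\to0$.

It asserts that $x_n\to x^*$ exactly when $x_n-x_{n+1}\to0$ and $x_n-T_{N,n}\cdots T_{1,n}x_n\to0$. No rate is given.

For demicontractive mappings, Maingé's subsequence technique [7] avoids hypotheses on the iterates; see [8] for a pseudomonotone inertial version. For an asymptotically nonexpansive mapping of a bounded set, the hybrid projection method of Kim and Xu [9] needs neither (ii) nor a decay rate for $\theta_n$, but it retains $\theta_n\to0$. Weaker conditions on the powers appear in the theory of existence and structure of fixed-point sets [10–12].

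On the quantitative side, the optimal residual for one unconstrained nonexpansive mapping is of order $1/K$ after $K$ evaluations [13,14]. Diakonikolas [15] and Bravo et al. [16] treat a single mapping with Lipschitz constant above one. Effective bounds for the Mann iteration of asymptotically nonexpansive mappings are discussed in [17]. We know of no matching upper and lower bounds for the common problem above.

This paper determines along which sets of exponents $\theta_m\to0$ is enough, and how the decay of $\theta_m$ governs the cost of solving the problem. We replace $T^n$ in (2) by a selected power $T^{m_n}$. Under the standing conditions of Section 3, which include boundedness of $\theta$, we prove the following.

- The method converges in norm under a spectral condition (R) on $\theta$, which is much weaker than $\theta_m\to0$ (Theorem 1).
- Convergence $\theta_m\to0$ along a set $D$ suffices for all problems if and only if $D$ is not rigid (Theorem 2).
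- If $\theta_m$ decreases to zero, the best worst-case residual in $\ell^2$ after $K$ evaluations of $T$ has order $\min_{m\ge1}(\theta_m+m/K)^{1/2}$, and the method attains it (Theorem 3).

Section 2 introduces condition (R) and the tools we need. Section 3 contains the algorithm and the three theorems. Section 4 applies them to concrete sets and sequences.

## 2. Preliminaries

We write $\to$ and $\rightharpoonup$ for strong and weak convergence. The operator $A$ is *pseudomonotone* if $\langle Au,v-u\rangle\ge0$ implies $\langle Av,v-u\rangle\ge0$. Put
$$\theta_0=0,\qquad\Lambda=1+\sup_m\theta_m,\qquad\vartheta_m=(1+\theta_m)^2-1\le2\Lambda\theta_m .$$
The *residual*
$$r(x)=\|x-Tx\|+r_0(x),\qquad r_0(x)=\|x-P_C(x-Ax)\|+\sum_{i=1}^N\|x-T_ix\|,$$
vanishes exactly on $\Omega$.

A *nontrivial measure* is a Borel probability measure on the unit circle other than the point mass at $1$.

**Definition 1.** The sequence $\theta$ satisfies *condition (R)* if no nontrivial measure $\lambda$ satisfies
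$$\int|1-\zeta^m|^2\,d\lambda(\zeta)\le\theta_m\quad\forall m\ge1.\tag{3}$$
An infinite set $D$ of positive integers is *rigid* if, for some nontrivial measure, these integrals tend to $0$ as $m\to\infty$ in $D$.

Rigidity comes from ergodic theory [18,19], where the measure is required to be continuous; here atoms are allowed. If $\theta_m\to0$ along a non-rigid set, then (R) holds. Since $|1-\zeta|\le|1-\zeta^m|+|1-\zeta^{m+1}|$, the set of all positive integers is not rigid. Hence $\theta_m\to0$ implies (R).

**Lemma 1.** *Let $A$ be continuous and pseudomonotone.*

*(i) [20] A point $u\in C$ lies in $\mathrm{VI}(C,A)$ if and only if $\langle Av,v-u\rangle\ge0$ for all $v\in C$. In particular, $\mathrm{VI}(C,A)$ is closed and convex.*

*(ii) [21] For $u\in H$ and $\ell>0$, one has $\|u-P_C(u-Au)\|\le\max\{1,1/\ell\}\|u-P_C(u-\ell Au)\|$.*

**Lemma 2** (Schoenberg and Herglotz; see [22]). *Let $\psi:\mathbb Z\to[0,\infty)$ be even, with $\psi(0)=0$. Suppose that $\sum c_jc_{j'}\psi(j-j')\le0$ for all finitely supported real $\{c_j\}$ with $\sum c_j=0$. Then for each $t>0$ there is a probability measure $\lambda$ on the unit circle with $\int\zeta^m\,d\lambda=e^{-t\psi(m)}$ for all $m$.*

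The next lemma takes the place of asymptotic regularity.

**Lemma 3.** *Let $\theta$ satisfy (R), and let $S_k\in\mathcal T(\theta)$ and $x_k\in H$. Suppose that, for some $B>0$,*
$$\limsup_{k\to\infty}\|S_k^mx_k-x_k\|^2\le B\theta_m\quad\forall m\ge1 .$$
*Then $S_kx_k-x_k\to0$.*

**Proof.** Pass to a subsequence along which $\|S_kx_k-x_k\|$ tends to its upper limit. By a diagonal argument, we may also assume that $d(i,j)=\lim_k\|S_k^ix_k-S_k^jx_k\|$ exists for all $i,j\ge0$. Then $d$ is a bounded pseudometric with
$$d(0,m)^2\le B\theta_m,\qquad d(i+m,j+m)\le\Lambda d(i,j).\tag{4}$$
We must show that $d(0,1)=0$.

Fix a Banach limit and put $\psi(m)=\mathrm{LIM}_i\,d(i,i+|m|)^2$. Since $d$ is a limit of Hilbert space distances, $\sum c_jc_{j'}d(i+j,i+j')^2\le0$ whenever $\sum c_j=0$. By shift invariance of the Banach limit, Lemma 2 applies to $\psi$. For $t=1/(2\Lambda^2B)$, the resulting measure satisfies
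$$\int|1-\zeta^m|^2d\lambda=2(1-e^{-t\psi(m)})\le2t\psi(m)\le\theta_m .$$
By (R), it is the point mass at $1$, so $\psi(1)=0$. Hence $\inf_id(i,i+1)=0$, and (4) gives $d(i,i+1)\to0$.

Next, $\inf_{m\ge1}\theta_m=0$, since otherwise a mixture of Haar measure and the point mass at $1$ would satisfy (3). If $\theta_m=0$ for some $m\ge1$, then (4) gives $d(0,jm)=0$ for all $j$. If not, then $\liminf\theta_m=0$. In both cases $\liminf_md(0,m)=0$. The conclusion follows from
$$d(0,1)\le d(0,m)+d(m,m+1)+d(m+1,1)\le(1+\Lambda)d(0,m)+d(m,m+1).\qquad\square$$

**Lemma 4.** *Let $\theta$ satisfy (R) and $T\in\mathcal T(\theta)$. Then $\mathrm{Fix}(T)$ is closed and convex. Moreover, $x_k\rightharpoonup z$ and $x_k-Tx_k\to0$ imply $Tz=z$.*

**Proof.** Closedness follows from continuity. By Lemma 3 with constant sequences, a point $z$ is fixed as soon as $\|T^mz-z\|^2\le B\theta_m$ for some $B$ and all $m$.

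If $p,q\in\mathrm{Fix}(T)$, $t\in[0,1]$ and $z=tp+(1-t)q$, then
$$\|T^mz-z\|^2=t\|T^mz-p\|^2+(1-t)\|T^mz-q\|^2-t(1-t)\|p-q\|^2\le\vartheta_m\|p-q\|^2 .$$
This proves convexity.

For the last assertion, note that $x_k-T^mx_k\to0$ for each $m$. With $s=\limsup\|x_k-z\|^2$, weak convergence gives
$$s+\|T^mz-z\|^2=\limsup_k\|x_k-T^mz\|^2\le(1+\vartheta_m)s .$$
Thus $\|T^mz-z\|^2\le\vartheta_ms$, and $Tz=z$. $\square$

## 3. Main Results

The following conditions are in force throughout this section.

- **(C1)** $\theta$ is bounded, $T\in\mathcal T(\theta)$, the mappings $T_1,\dots,T_N:H\to H$ are nonexpansive, and $\Omega\ne\emptyset$.
- **(C2)** $A$ is $L$-Lipschitzian and pseudomonotone on $H$. If $y_k\in C$, $y_k\rightharpoonup z$ and $Ay_k\to0$, then $Az=0$. (Sequential weak continuity on $C$ implies the last property.)
- **(C3)** $f$ is a $\delta$-contraction, $F$ is $\kappa$-Lipschitzian and $\eta$-strongly monotone, $\rho>0$, $\nu\ge0$, and $\chi:=\rho\eta-\nu\delta>0$.
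- **(C4)** $\alpha_n\in(0,1)$, $\alpha_n\to0$, $\sum\alpha_n=\infty$, $\sigma_n\in[0,1]$ and $\sigma_n^2/\alpha_n\to0$. For some $\epsilon_0>0$, we have $\gamma_n,\delta_{i,n}\in[\epsilon_0,1-\epsilon_0]$ and $\beta_n\in[0,1-\epsilon_0]$.
- **(C5)** The $M_n$ are positive integers, and either $M_n\to\infty$ or $\tau_n:=\min_{0\le m<M_n}(\theta_m+\theta_{m+1})\to0$.

The operator $G:=\rho F-\nu f$ is Lipschitzian and $\chi$-strongly monotone. Under (R), the set $\Omega$ is closed and convex by Lemmas 1 and 4, where Lemma 4 applies to each $T_i$ with the zero sequence. Hence (1) has a unique solution $x^*$.

---

**Algorithm 1.**

**Initial Step:** Choose $x_0,x_1\in H$, $\gamma>0$ and $l,\mu\in(0,1)$.

**Iteration Steps:** For $n\ge1$, proceed as follows.

*Step 1.* Put $u_n=x_n+\sigma_n(x_n-x_{n-1})$. Let $\ell_n$ be the largest number in $\{\gamma,\gamma l,\gamma l^2,\dots\}$ for which $y_n=P_C(u_n-\ell_nAu_n)$ satisfies $\ell_n\|Au_n-Ay_n\|\le\mu\|u_n-y_n\|$.

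*Step 2.* With $C_n=\{u:\langle u_n-\ell_nAu_n-y_n,u-y_n\rangle\le0\}$, put
$$v_{n,0}=P_{C_n}(u_n-\ell_nAy_n),\qquad v_{n,i}=T_{i,n}v_{n,i-1}\ \ (1\le i\le N),\qquad z_n=\beta_nx_n+(1-\beta_n)v_{n,N}.$$

*Step 3.* Take either $\hat x_n=x_n$ or $\hat x_n=u_n$, and put
$$\varrho_n=\max_{1\le k\le n}\Big\{1+\|x_k\|+\frac{\|Gx_k\|}{\chi}+\frac{e_1+\dots+e_{k-1}}{\alpha_1+\dots+\alpha_k}\Big\}.$$
Choose $m_n\in\{0,1,\dots,M_n\}$ to maximize
$$m\mapsto\|T^mz_n-\hat x_n\|^2-\frac{2\vartheta_m}{\gamma_n}(\varrho_n+\|z_n\|)^2.\tag{5}$$

*Step 4.* Compute
$$x_{n+1}=\alpha_n\nu f(x_n)+\gamma_n\hat x_n+((1-\gamma_n)I-\alpha_n\rho F)T^{m_n}z_n .$$
Record $e_n=a_n+b_n+d_n^2$, where $d_n=\|x_n-x_{n-1}\|$, $b_n=\|T^{m_n}z_n-\hat x_n\|^2$ and
$$a_n=\|u_n-y_n\|^2+\|v_{n,0}-y_n\|^2+\sum_{i=1}^N\|v_{n,i-1}-T_iv_{n,i-1}\|^2 .$$

---

The two choices of $\hat x_n$ correspond to Algorithms 3 and 4 of [1]. For $M_n=n$, rule (5) compares only points that (2) computes anyway. Its penalty plays the role of the correction term in the half-spaces of [9], with the computed number $\varrho_n$ in place of a known diameter.

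Steps 1 and 2 are those of [1]. Lemma 8 and inequality (10) of that paper use only Lipschitz continuity and pseudomonotonicity of $A$. They give $\min\{\gamma,\mu l/L\}\le\ell_n\le\gamma$ and
$$\|v_{n,0}-p\|^2\le\|u_n-p\|^2-(1-\mu)\big(\|u_n-y_n\|^2+\|v_{n,0}-y_n\|^2\big)\quad\forall p\in\Omega.\tag{6}$$

In Lemmas 5 and 7, all constants depend only on the scalar parameters, including $\Lambda$, $N$ and $L$. In Lemma 7 they may also depend on an upper bound for $\|Gx^*\|$.

**Lemma 5.** *The points $u_n,y_n,v_{n,i},z_n$ and $T^{m_n}z_n$ lie within $O(\sqrt{e_n})$ of $x_n$. Moreover,*
$$r_0(x_n)^2=O(e_n),\qquad\|T^mx_n-x_n\|^2=O(e_n+\theta_m\varrho_n^2)\quad(0\le m\le M_n),\tag{7}$$
$$r(x_n)^2=O(e_n+\tau_n\varrho_n^2).\tag{8}$$

**Proof.** Consecutive points in the list $x_n,u_n,y_n,v_{n,0},\dots,v_{n,N}$ are at most $\sqrt{e_n}$ apart. So are $\hat x_n$ and $T^{m_n}z_n$. Since $z_n$ lies between $x_n$ and $v_{n,N}$, the first assertion follows. The bound on $r_0(x_n)$ then follows from Lemma 1(ii), the lower bound on $\ell_n$, and Lipschitz continuity.

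By maximality in (5), for $m\le M_n$,
$$\|T^mz_n-\hat x_n\|^2\le b_n+\frac{2\vartheta_m}{\gamma_n}(\varrho_n+\|z_n\|)^2 .$$
Since $\|z_n\|\le\varrho_n+O(\sqrt{e_n})$ and $T^m$ is $\Lambda$-Lipschitzian, this proves (7). Finally, (8) follows from (7) and
$$\|x-Tx\|\le\|x-T^{m+1}x\|+\Lambda\|T^mx-x\|.\qquad\square$$

Under (R), write $s_n=\|x_n-x^*\|^2$ and $t_n=\langle Gx^*,x^*-x_n\rangle$.

**Lemma 6.** *Assume (R). If $\{\varrho_n\}$ is bounded and $e_{n_k}\to0$ along a subsequence, then $\limsup_kt_{n_k}\le0$.*

**Proof.** The sequence $\{x_n\}$ is bounded, because $\|x_n\|\le\varrho_n$. Also $r(x_{n_k})\to0$. This follows from (7) and Lemma 3 if $M_n\to\infty$, and from (8) if $\tau_n\to0$. By (1), it suffices to show that every weak cluster point $z$ of $\{x_{n_k}\}$ lies in $\Omega$.

We may assume $x_{n_k}\rightharpoonup z$. By Lemma 4, $z$ is fixed by $T$ and by each $T_i$. For the VIP we use the perturbation argument of [1,23]. The points $q_k=P_C(x_{n_k}-Ax_{n_k})$ satisfy $q_k-x_{n_k}\to0$, so $q_k\rightharpoonup z\in C$. The projection inequality and Lipschitz continuity give
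$$\liminf_k\langle Aq_k,v-q_k\rangle\ge0\quad\forall v\in C.$$

If $\liminf\|Aq_k\|=0$, then $Az=0$ by (C2). Otherwise, fix $v\in C$ and put, for large $k$,
$$v_k=v+\max\{0,-\langle Aq_k,v-q_k\rangle\}\frac{Aq_k}{\|Aq_k\|^2}.$$
Then $v_k\to v$ and $\langle Aq_k,v_k-q_k\rangle\ge0$. Pseudomonotonicity gives $\langle Av_k,v_k-q_k\rangle\ge0$, and in the limit $\langle Av,v-z\rangle\ge0$. Lemma 1(i) completes the proof. $\square$

**Lemma 7.** *Assume (R), and put $\varepsilon_n=\sqrt{\alpha_n}+\sigma_n/\sqrt{\alpha_n}$, so that $\varepsilon_n\to0$. There is $c>0$ with the following property. Whenever $\varrho_n\ge\|x^*\|$, the quantity $\Gamma_n=s_n+cd_n^2$ satisfies $e_n=O(\Gamma_n)$ and*
$$\Gamma_{n+1}\le(1-2\chi\alpha_n)\Gamma_n+2\alpha_nt_n-ce_n+O(\mathcal E_n),\tag{9}$$
*where $\mathcal E_n=\varepsilon_n\big(e_n+\alpha_n(1+s_n)\big)$.*

**Proof.** Put $w_n=T^{m_n}z_n$ and $\tilde s_n=(\sqrt{s_n}+\sigma_nd_n)^2$. Both $s_n$ and $\|u_n-x^*\|^2$ are at most $\tilde s_n$. Nonexpansiveness of $T_i$ gives
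$$\|v_{n,i}-x^*\|^2\le\|v_{n,i-1}-x^*\|^2-\delta_{i,n}(1-\delta_{i,n})\|v_{n,i-1}-T_iv_{n,i-1}\|^2 .$$
Together with (6) and (C4), this yields $\|z_n-x^*\|^2\le\tilde s_n-c'a_n$ for some $c'>0$.

The function (5) is nonnegative at $m=0$, hence also at $m_n$. Since $\|z_n-x^*\|\le\varrho_n+\|z_n\|$, we obtain
$$\|w_n-x^*\|^2\le(1+\vartheta_{m_n})\|z_n-x^*\|^2\le\|z_n-x^*\|^2+\tfrac12\gamma_nb_n .$$
Therefore $h_n=\gamma_n\hat x_n+(1-\gamma_n)w_n$ satisfies, for some $c>0$,
$$\begin{aligned}\|h_n-x^*\|^2&=\gamma_n\|\hat x_n-x^*\|^2+(1-\gamma_n)\|w_n-x^*\|^2-\gamma_n(1-\gamma_n)b_n\\&\le\tilde s_n-4c(a_n+b_n).\end{aligned}\tag{10}$$
In particular, $e_n=O(\Gamma_n)$.

Now $x_{n+1}=h_n-\alpha_ng_n$, where $g_n=Gx_n+\rho(Fw_n-Fx_n)$. By Lemma 5, both $g_n-Gx_n$ and $h_n-x_n$ have norm $O(\sqrt{e_n})$. Hence $\|g_n\|^2=O(1+s_n+e_n)$, and strong monotonicity gives
$$\langle g_n,h_n-x^*\rangle\ge\chi s_n-t_n-O\big(\sqrt{e_n(1+s_n)}+e_n\big).$$
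The error terms are controlled by
$$2\sigma_n\sqrt{s_n}\,d_n\le\varepsilon_n(\alpha_ns_n+d_n^2),\qquad\sigma_n^2d_n^2\le\varepsilon_ne_n,$$
$$\alpha_n\sqrt{e_n(1+s_n)}\le\mathcal E_n,\qquad\alpha_n^2\|g_n\|^2=O(\mathcal E_n).$$
Expanding $\|h_n-x^*-\alpha_ng_n\|^2$ and using (10), we get
$$s_{n+1}\le(1-2\chi\alpha_n)s_n+2\alpha_nt_n-4c(a_n+b_n)+O(\mathcal E_n).$$
Also $d_{n+1}\le\sqrt{b_n}+\sigma_nd_n+\alpha_n\|g_n\|$, so $d_{n+1}^2\le3b_n+O(\mathcal E_n)$. Add $c$ times this inequality to the preceding one. Since $\alpha_nd_n^2\le\mathcal E_n$, this gives (9). $\square$

**Theorem 1.** *Assume (C1)–(C5) and (R). Then the sequence $\{x_n\}$ of Algorithm 1 converges in norm to the unique solution $x^*$ of the HVI (1).*

**Proof.** **Step 1.** *We have $\varrho_n\ge\|x^*\|$ for all large $n$.*

The sequence $\{\varrho_n\}$ is nondecreasing, so suppose that $\varrho_n<\|x^*\|$ for every $n$. Then
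$$\sum_{j<n}e_j\le\|x^*\|\sum_{j\le n}\alpha_j=o(n).$$
Hence $e_n\to0$ along a subsequence, and Lemma 6 provides an index $n$ with $t_n\le\chi$. For this index, strong monotonicity gives
$$\chi s_n\le\|Gx_n\|\sqrt{s_n}+t_n\le\|Gx_n\|\sqrt{s_n}+\chi .$$
Thus $\sqrt{s_n}\le\|Gx_n\|/\chi+1$. It follows that $\|x^*\|\le\|x_n\|+\sqrt{s_n}\le\varrho_n$, a contradiction.

**Step 2.** *The sequences $\{\Gamma_n\}$ and $\{\varrho_n\}$ are bounded.*

By Step 1 and (9), there are $c_1$ and $n_0$ such that, for $n\ge n_0$, we have $\chi\alpha_n\le1$ and
$$\Gamma_{n+1}\le(1-\chi\alpha_n)\Gamma_n+\alpha_n(2t_n+c_1\varepsilon_n)-\tfrac c2e_n.\tag{11}$$
Since $t_n\le\|Gx^*\|\sqrt{\Gamma_n}$, there is $c_2$ with $2t_n+c_1\varepsilon_n\le\frac\chi2\Gamma_n+c_2$. Therefore $\Gamma_{n+1}\le\max\{\Gamma_n,2c_2/\chi\}$ for $n\ge n_0$, and
$$\frac c2\sum_{j=n}^{n'}e_j\le\Gamma_n+c_2\sum_{j=n}^{n'}\alpha_j\qquad(n'\ge n\ge n_0).\tag{12}$$
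These two estimates bound every term in the definition of $\varrho_n$.

**Step 3.** *We have $x_n\to x^*$.*

Fix $\epsilon>0$. By Lemma 6, $e_n$ is bounded away from zero on the set of sufficiently large indices with $t_n>\epsilon$. As $\{t_n\}$ is bounded, there is $B$ such that $t_n\le\epsilon+Be_n$ for all large $n$. Since $\alpha_n\to0$ and $\varepsilon_n\to0$, inequality (11) eventually gives
$$\Gamma_{n+1}\le(1-\chi\alpha_n)\Gamma_n+3\epsilon\alpha_n .$$
Because $\sum\alpha_n=\infty$, we conclude that $\limsup\Gamma_n\le3\epsilon/\chi$. Let $\epsilon\to0$. $\square$

**Remark 1.** If $\|x^*\|\le1$, then $\varrho_n\ge\|x^*\|$ from the start. The index $n_0$ then depends only on the constants of Lemma 7, and that lemma gives $e_n+\Gamma_{n+1}=O(1+\Gamma_n)$ for $n<n_0$. Hence all bounds in Step 2 depend only on the scalar parameters and on bounds for $\|x_0\|$, $\|x_1\|$ and $\|Gx^*\|$.

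We turn to the necessity of (R). The counterexample rotates a convex set about a circular arc.

**Proposition 1.** *(i) Let $\theta$ be bounded. Suppose that a nontrivial measure satisfies $\int|1-\zeta^m|\,d\lambda\le B\theta_m$ for some $B$ and all $m\ge1$. Then there are data satisfying (C1)–(C3), with $T\in\mathcal T(\theta)$, for which (1) has no solution.*

*(ii) Suppose that $\theta$ is bounded, that $\{1+\theta_m\}$ is submultiplicative, and that (R) fails. Then the conclusion of (i) holds for the sequence $\theta_m\log(e+1/\theta_m)$, read as $0$ when $\theta_m=0$.*

**Proof.** (i) After conditioning $\lambda$ and enlarging $B$, we may assume $\lambda(\{1\})=0$. Regard $Y=L^2(\lambda;\mathbb C)$ as a real Hilbert space. Let $\mathbf 1$ be the constant function one and $V$ multiplication by $\zeta$. Then $V$ preserves $\|\cdot\|$ and $\|\cdot\|_\infty$, and fixes only $0$.

Put $H=\mathbb R^2\oplus\mathbf 1^\perp$ and, for $(s,w)\in\mathbb R\times Y$,
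$$\Phi(s,w)=\big((1+\langle w,\mathbf 1\rangle)(\cos s,\sin s),\ w-\langle w,\mathbf 1\rangle\mathbf 1\big).$$
This is a diffeomorphism of $\{s^2+\|w\|^2<1/4\}$ onto an open subset of $H$, and
$$\|\Phi'(s,w)(s',w')\|^2=(1+\langle w,\mathbf 1\rangle)^2s'^2+\|w'\|^2.\tag{13}$$
For small $\epsilon\in(0,1/4)$, let
$$Z=\Phi\big(\{(s,w):s^2+\|w\|^2+\|w\|_\infty\le\epsilon\}\big).$$

We claim that $Z$ is closed and convex. For $\xi\in\mathbb R^2$ near $(1,0)$, put $q(\xi)=(\arg\xi)^2+(|\xi|-1)^2$. At $(1,0)$, the Hessian of $q$ is $2I$, while the Hessian of $|\xi|$ has norm one. So there is a closed disc $\Delta$ centered at $(1,0)$ on which $q(\xi)+t|\xi|$ is convex for every $|t|\le1$. For small $\epsilon$, the set $Z$ consists of the points $(\xi,y)\in\Delta\times\mathbf 1^\perp$ such that
$$q(\xi)+\|y\|^2+\langle u,(|\xi|-1)\mathbf 1+y\rangle\le\epsilon\quad\text{for all }u\in Y\text{ with }\|u\|_{L^1}\le1 .$$
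Each left side is continuous and convex, because $|\langle u,\mathbf 1\rangle|\le1$. This proves the claim.

The mapping $R=\Phi\circ(I\times V)\circ\Phi^{-1}$ preserves $Z$. By (13), the derivative of $R^m$ at a point $\Phi(s,w)\in Z$ has norm at most
$$\max\Big\{1,\frac{1+\langle V^mw,\mathbf 1\rangle}{1+\langle w,\mathbf 1\rangle}\Big\}\le1+2\|w\|_\infty\int|1-\zeta^m|\,d\lambda\le1+2\epsilon B\theta_m .$$
Take $2\epsilon B\le1$ and put $T=R\circ P_Z$. Since $Z$ is convex and $T^m=R^m\circ P_Z$, we have $T\in\mathcal T(\theta)$. Its fixed-point set is the arc $\{\Phi(s,0):s^2\le\epsilon\}$.

Let $C=\{(\xi,y):\xi_1=\cos\sqrt\epsilon\}$, $A=0$, $T_i=I$, $F=I$, $\rho=1$ and $\nu=0$. Then $\Omega$ consists of two distinct unit vectors $\omega,\omega'$. Both $\langle\omega,\omega'-\omega\rangle$ and $\langle\omega',\omega-\omega'\rangle$ are negative, so (1) has no solution.

(ii) Let $\lambda$ be a nontrivial measure satisfying (3). Submultiplicativity gives $\theta_{m'+m}\le\theta_{m'}+\Lambda\theta_m$, and hence $\theta_{jm}\le\Lambda j\theta_m$.

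If $\zeta=e^{it}$ with $\pi2^{-j-1}<|t|\le\pi2^{-j}$, then $|1-\zeta^{2^j}|^2\ge2$. Consequently, for all $|\zeta|=1$ and $J\ge1$,
$$|1-\zeta|\le\pi2^{-J}+2\sum_{j=0}^{J-1}2^{-j}|1-\zeta^{2^j}|^2 .$$
Replace $\zeta$ by $\zeta^m$ and integrate. This gives
$$\int|1-\zeta^m|\,d\lambda\le\pi2^{-J}+2\Lambda J\theta_m .$$
Take $J=\lceil\log_2(e+1/\theta_m)\rceil$, or let $J\to\infty$ if $\theta_m=0$, and apply (i). $\square$

To compare Algorithm 1 with other methods, fix $N$. Consider all problems in $H=\ell^2$ that satisfy (C1) and (C2) with $L=1$ and for which $\Omega$ meets the closed unit ball. A *method* knows $\theta,C,A,T_1,\dots,T_N$ and may be randomized. It evaluates $T$ at no more than $K$ adaptively chosen points and returns a point $w$. Let $E_\theta(K)$ be the infimum of all $\epsilon$ for which some method achieves $r(w)\le\epsilon$ with probability at least $1/2$ on every such problem.

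**Theorem 2.** *Let $D$ be an infinite set of positive integers. Let $\Theta_D$ be the set of bounded nonnegative sequences that tend to zero along $D$. The following are equivalent.*

*(a) $D$ is not rigid.*

*(b) Whenever $\theta\in\Theta_D$ and (C1)–(C5) hold, the HVI (1) has a unique solution and Algorithm 1 converges to it in norm.*

*(c) Whenever $\theta\in\Theta_D$ and (C1)–(C3) hold, the HVI (1) has a solution.*

*(d) $E_\theta(K)\to0$ as $K\to\infty$, for every $\theta\in\Theta_D$.*

**Proof.** Under (a), every $\theta\in\Theta_D$ satisfies (R), so Theorem 1 gives (b). Clearly (b) implies (c). If $D$ is rigid with measure $\lambda$, then $\theta_m=\int|1-\zeta^m|\,d\lambda$ defines an element of $\Theta_D$, and (c) fails by Proposition 1(i). Thus (a), (b) and (c) are equivalent.

Assume (a), and fix $\theta\in\Theta_D$. Run Algorithm 1 with fixed parameters, taking $G=I$, $x_0=x_1=0$, $\alpha_n=1/(n+1)$ and $M_n=n$. Then $x^*$ is the least-norm point of $\Omega$, so Remark 1 applies. Let $k\in[n,2n)$ minimize $e_k$. By (12) and (7), for large $n$,
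$$r_0(x_k)^2\le B/n,\qquad\|T^mx_k-x_k\|^2\le B(1/n+\theta_m)\quad(m\le n),$$
with $B$ independent of the problem. Lemma 3 allows the mapping to vary with $n$, so $\|Tx_k-x_k\|\to0$ uniformly over all problems. Only $O(n^2)$ evaluations are used, and (d) follows.

Finally, let $D$ be rigid with measure $\lambda$, and define $Y$, $V$ and $\mathbf 1$ as above. Put $\theta_m=\|\mathbf 1-V^m\mathbf 1\|$. Then $\theta\in\Theta_D$ and $\theta_1>0$. On $\ell^2\oplus Y\cong\ell^2$, take $C=\{(x,y):y=0\}$, $A=0$, $T_i=I$ and
$$T(x,y)=\big(x,\ Vy+g(x)(\mathbf 1-V\mathbf 1)\big),\qquad g(x)=\min\{\|x-p\|,1/2\},$$
where $p$ is a standard basis vector. We have
$$T^m(x,y)=\big(x,\ V^my+g(x)(\mathbf 1-V^m\mathbf 1)\big),$$
so $T\in\mathcal T(\theta)$. Also $\Omega=\{(p,0)\}$ and $r(x,y)\ge g(x)\theta_1/2$.

Run any method with answers computed from $g\equiv1/2$. The balls of radius $1/2$ about the basis vectors are disjoint, so the first components of the queries and output meet at most $K+1$ of them. For some $p$, the ball about $p$ is therefore missed with probability greater than $1/2$. On that event the true run is identical, and its output has residual at least $\theta_1/4$. Hence $E_\theta(K)\ge\theta_1/4$ for all $K$, and (d) fails. $\square$

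We now determine the rate in the asymptotically nonexpansive case. Put
$$\Psi(K)=\min_{m\ge1}\Big(\theta_m+\frac mK\Big).$$

**Theorem 3.** *Let $\theta$ be nonincreasing with limit zero.*

*(i) Assume (C1)–(C4) with $\alpha_n=O(1/n)$, and take $M_n=1+\min\{m\ge1:\theta_m\le1/n\}$. Then $x_n\to x^*$. Within $K$ evaluations of $T$, Algorithm 1 produces an explicitly identified iterate with $r(x_k)=O(\sqrt{\Psi(K)})$ as $K\to\infty$.*

*(ii) There is a constant $B$, depending only on $\theta$ and $N$, such that for all sufficiently large $K$,*
$$\tfrac1{10}\sqrt{\Psi(K)}\le E_\theta(K)\le B\sqrt{\Psi(K)} .$$
*The lower bound holds already when $A=0$, $T_i=I$, $C$ is a fixed hyperplane and $\Omega$ is a singleton.*

**Proof.** Note that $\Psi(K)\to0$.

**Step 1.** *Upper bounds.*

We have $\tau_n\le2/n$, so Theorem 1 applies. For large $K$, let $m$ attain $\Psi(K)$ and put $n=\lfloor1/(4\Psi(K))\rfloor$. For $k\le2n$ we have $\theta_m\le\Psi(K)\le1/k$, and hence $M_k\le2m$. The first $2n$ iterations therefore use at most
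$$4nm\le m/\Psi(K)\le K$$
evaluations of $T$.

Choose $k\in[n,2n)$ with the smallest $e_k$. Then $e_k=O(1/n)$ by (12), and (8) gives $r(x_k)^2=O(1/n)=O(\Psi(K))$. This proves (i). Taking $G=I$ and $x_0=x_1=0$, Remark 1 yields the upper bound in (ii).

**Step 2.** *A family of difficult problems.*

We use a chain of hidden directions as in [24], with a threshold against randomized methods as in [25]. Assume $\Psi(K)\le1$, and put
$$J=K+1,\quad q=e^{-1/(2J)},\quad b=(2J)^{-1/2},\quad h=\frac b{60J},\quad a=\tfrac12\sqrt{\Psi(K)} .$$
Take $2J$ disjoint blocks of $Q$ standard basis vectors of $\ell^2$, where $Q>2J/h^2$. Choose $\xi_i$ uniformly from the $i$th block, independently for each $i$. Let $P$ be the projection onto the closed unit ball, and define
$$Ux=q\Big(b\xi_1+\sum_{i=1}^{2J-1}\max\{\langle Px,\xi_i\rangle-h,0\}\,\xi_{i+1}\Big).\tag{14}$$
This mapping is $q$-Lipschitzian.

Let $p_1=qb$ and $p_{i+1}=q(p_i-h)$. For $i\le2J$, induction gives $p_i\le b$ and
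$$p_i-h\ge q^ib-ih\ge b/e-b/30\ge b/3.\tag{15}$$
Thus $p=\sum_{i\le2J}p_i\xi_i$ has norm at most one and is the fixed point of $U$.

On $\ell^2\oplus\mathbb R$, take $C=\{(x,t):t=0\}$, $A=0$, $T_i=I$ and
$$T(x,t)=(Ux,g(x)),\qquad g(x)=a\min\{\|x-p\|,1/5\}.$$
Then $\Omega=\{(p,0)\}$ and $r(x,t)\ge|t|+|t-g(x)|\ge g(x)$.

Since $T^m(x,t)=(U^mx,g(U^{m-1}x))$, the squared Lipschitz constant of $T^m$ is at most $e^{-m/J}+a^2$. Moreover,
$$a^2\le\tfrac14\min\{1,\theta_m+2m/J\}\le\theta_m+\tfrac12\min\{1,m/J\}\le\theta_m+1-e^{-m/J}.$$
Hence $T\in\mathcal T(\theta)$.

**Step 3.** *The lower bound.*

Fix the internal randomness of a method. We may assume that it makes exactly $K$ queries, and we regard its output as query number $J$. Consider an auxiliary run in which query $(x^j,t^j)$ receives the answer $(U_jx^j,a/5)$. Here $U_j$ is obtained by deleting the terms with $i\ge j$ from the sum in (14).

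In this run, $x^j$ depends only on $\xi_1,\dots,\xi_{j-1}$. At most $h^{-2}$ coordinates of $Px^j$ exceed $h$. By a union bound, with probability at least $1-J/(h^2Q)>1/2$,
$$\langle Px^j,\xi_i\rangle\le h\quad\text{whenever }1\le j\le J\text{ and }j\le i\le2J .$$
On this event $U_jx^j=Ux^j$ for all $j\le J$, and (15) gives
$$\|x^j-p\|\ge\|Px^j-p\|\ge\sqrt J\,b/3>1/5 .$$
So all auxiliary answers are true values of $T$, the two runs coincide, and the output has residual at least $a/5=\sqrt{\Psi(K)}/10$.

Averaging over the internal randomness, we find one choice of the $\xi_i$ for which this happens with probability greater than $1/2$. $\square$

**Remark 2.** The results compare with Theorems 1 and 2 of [1] as follows.

(i) The hypothesis $\theta_m\to0$ is weakened to boundedness and (R). For sets of exponents the resulting condition is exact. For individual submultiplicative sequences, Proposition 1 proves necessity only up to a logarithmic factor, and we do not know whether that factor can be removed.

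(ii) The condition $\theta_n/\alpha_n\to0$ and all three conditions on the iterates are removed. In exchange, rule (5) uses the numbers $\theta_m$ explicitly.

(iii) Theorem 3 adds a rate of optimal order. It concerns the residual at a selected iterate, not the distance to $x^*$.

(iv) Conditions (C1)–(C4) follow from those of [1], except that the $\delta_{i,n}$ must stay away from $0$ and $1$. Some restriction on these numbers is needed in [1] as well. Take $H=C=\mathbb R$, $A=0$, $T=F=I$, $\rho=1$, $\nu=0$, $N=1$, $T_1\equiv1$, $\sigma_n=0$ and $\delta_{1,n}=\alpha_n^2$. Then (2) reads
$$x_{n+1}=(1-\alpha_n)x_n+O(\alpha_n^2)(1-x_n).$$
Hence $x_n\to0\notin\Omega$, although all three conditions on the iterates hold.

## 4. Applications

**Example 1** (a mapping that is not asymptotically nonexpansive). Let $n_k=2^k+1$ for $k\ge1$. Since $2n_k-n_{k+1}=1$, we have
$$|1-\zeta|\le2|1-\zeta^{n_k}|+|1-\zeta^{n_{k+1}}|\qquad(|\zeta|=1).$$
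Hence $D=\{n_k\}$ is not rigid. Put $\varphi(0)=0$ and
$$\varphi(m)=\min\Big\{1,\ \inf\Big\{\sum_ik_i^{-1/2}:m=\sum_in_{k_i}\Big\}\Big\},$$
with repetitions allowed and $\inf\emptyset=\infty$. This function is subadditive.

On a Hilbert space with orthonormal basis $\{\xi_j\}_{j\ge0}$, define the weighted shift
$$W\xi_j=100^{\varphi(j+1)-\varphi(j)}\xi_{j+1}.$$
Subadditivity gives $\|W^m\|=100^{\varphi(m)}$, so $\|W^{n_k}\|\to1$. On the other hand, if $m\le2^k$ and $\varphi(m)<1$, then $m$ is a sum of fewer than $\sqrt k$ terms from $n_1,\dots,n_k$. There are at most $(k+1)^{\sqrt k}=o(2^k)$ such numbers. Thus $\|W^m\|=100$ on a set of exponents of density one.

For any nonexpansive $S$, the mapping $T=W\oplus S$ is therefore not asymptotically nonexpansive. It belongs to $\mathcal T(\theta)$ with $\theta_m=100^{\varphi(m)}-1$, and this sequence satisfies (R). Theorem 1 applies to $T$ together with any remaining data satisfying (C1)–(C3). One may take
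$$\alpha_n=\sigma_n=\frac1{n+1},\qquad\beta_n=\gamma_n=\delta_{i,n}=\frac12,\qquad M_n=n .$$

**Example 2** (Fibonacci exponents). Let $f_k$ be the Fibonacci numbers and $\phi=(1+\sqrt5)/2$. Since $\phi f_k-f_{k+1}\to0$, the point mass at $e^{2\pi i\phi}$ shows that $\{f_k\}$ is rigid. Proposition 1(i) gives a uniformly Lipschitzian mapping of $\mathbb R^3$ that is asymptotically nonexpansive along $\{f_k\}$ and for which the HVI is unsolvable. This happens although consecutive Fibonacci numbers are coprime and the sequence grows more slowly than $2^k+1$.

**Example 3** (explicit rates). Theorem 3 gives the following orders, each attained by Algorithm 1.

| $\theta_m$ | Order of $E_\theta(K)$ |
|---|---|
| nonincreasing and eventually zero | $K^{-1/2}$ |
| $q^m$, $0<q<1$ | $(\log K/K)^{1/2}$ |
| $m^{-a}$, $a>0$ | $K^{-a/(2a+2)}$ |
| $1/\log(m+1)$ | $(\log K)^{-1/2}$ |
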